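\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cliques}}
\newcommand{\sm}{\setminus}

\title{A Polynomial Time Approximation Scheme for Makespan Minimization\\ on Uniform Machines with Incompatibility Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parallel machine scheduling in which the jobs are partitioned into cliques and no machine may process two jobs of one clique. For the makespan, approximation schemes are known on identical machines, and on uniform machines if the number of cliques is constant. We give a deterministic polynomial time approximation scheme for uniform machines with arbitrary numbers of cliques, machines and speeds. The degree of the polynomial depends on the accuracy. One of its tools also yields a $2$-approximation for the makespan on uniform machines when each clique has its own set of eligible machines. For that variant, a ratio of $8$ was known on identical machines. Finally, we show that with cliques and binary encoded numbers, the total weighted completion time is APX-hard already on two identical machines.
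\end{abstract}

\section{Introduction}

Imagine a computing service that splits every request into several tasks and runs them on different servers, so that no single failure affects a whole request. The servers were bought over many years and differ widely in speed. We want to finish a batch of requests as early as possible. Without the separation requirement this is a classical problem, which can be approximated arbitrarily well in polynomial time. We prove that this remains true with the requirement.

\subparagraph*{Problem.}
We are given a set $M=[m]$ of machines with speeds $s_1\ge\dots\ge s_m>0$ and jobs with positive sizes. The jobs are partitioned into $b$ \emph{cliques}, also known as bags. A schedule assigns every job to a machine so that jobs of one clique get different machines. The \emph{load} of a machine is the total size of its jobs, and the makespan is the largest ratio of load to speed. In three-field notation the problem is $Q|\cl|C_{\max}$. In $Q|\cl,M(k)|C_{\max}$, the jobs of clique $k$ may only use a given set $M(k)$ of machines. A polynomial time approximation scheme (PTAS) achieves the ratio $1+\eps$ in polynomial time for every fixed $\eps>0$.

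\subparagraph*{Related Work.}
Hochbaum and Shmoys~\cite{HS} gave a PTAS for $Q||C_{\max}$. Scheduling with incompatible jobs goes back to Bodlaender, Jansen and Woeginger~\cite{BJW}. Das and Wiese~\cite{DW} introduced the model with cliques. They obtained a PTAS for identical machines and an $8$-approximation for $P|\cl,M(k)|C_{\max}$, and they gave strong evidence that unrelated machines admit no constant ratio. Grage, Jansen and Klein~\cite{GJK} made the scheme for identical machines efficient.

Jansen, Lassota, Maack and Pikies~\cite{JLMP}, whose paper is our starting point, turned to the total completion time. They showed that cliques cost nothing on identical machines but make unrelated machines APX-hard. They singled out uniform machines and approximation under clique restrictions as the settings to understand next. We treat both settings for the makespan.

To our knowledge, the published approximation schemes for the makespan on non-identical machines with $m$ as part of the input all bound the number of cliques. Page and Solis-Oba~\cite{PS} gave a PTAS for constant numbers of cliques and machine types. They also showed that two cliques on uniform machines are strongly NP-hard. Furma\'nczyk, Pikies, Soko\l{}owska and Turowski~\cite{FPST} gave a PTAS for uniform machines and block graphs with a constant number of blocks. This covers a constant number of cliques and is the result closest to ours.

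\subparagraph*{Results and Methodology.}
Our main result removes the bound on the number of cliques.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic polynomial time $(1+\eps)$-approximation algorithm for $Q|\cl|C_{\max}$.
\end{theorem}

Two further results complete the picture in Table~\ref{tab}.

\begin{theorem}\label{thm:two}
There is a polynomial time $2$-approximation algorithm for $Q|\cl,M(k)|C_{\max}$.
\end{theorem}

\begin{theorem}\label{thm:apx}
With binary encoded sizes and weights, $P2|\cl|\sum w_jC_j$ is APX-hard, even if every clique has at most two jobs.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The results of this paper and the closest earlier ones.}\label{tab}
\begin{tabular}{lll}
\toprule
Problem & Earlier work & Result\\
\midrule
$Q|\cl|C_{\max}$ & PTAS for constant $b$ \cite{FPST} & PTAS\\
$Q|\cl,M(k)|C_{\max}$ & ratio $8$ for equal speeds \cite{DW} & ratio $2$\\
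$P2|\cl|\sum w_jC_j$ & polynomial for unit weights \cite{JLMP} & APX-hard\\
\bottomrule
\end{tabular}
\end{table}

The scheme of~\cite{HS} moves through the speeds scale by scale and remembers only the total volume of the small jobs. With cliques this is not enough. A fast machine takes only one small job from each clique, so it matters which jobs the slow machines leave over. For $n$ jobs, about $\log n$ scales can interact in this way, and guessing even one integer per scale takes superpolynomial time. We proceed in three steps.

First, we cut the axis of job sizes wherever the number of machines fails to double from one scale to the next slower one. Only constantly many cliques have to be followed across a cut. Second, between two cuts the numbers of machines grow geometrically. There we guess each quantity only up to an error that the neighbouring scales can absorb, and the lengths of these guesses telescope to $O(\log n)$ bits. Third, the pieces compete for the room on faster machines. This competition is described by exponentially many inequalities, which a dynamic program checks approximately with $O(\log n)$ bits of memory.

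Several ingredients have known origins. Lemma~\ref{lem:layers} is the layer argument of~\cite{JLMP}. Treating a few cliques exactly and repairing the others by swaps is an idea of~\cite{DW,GJK}. Lemma~\ref{lem:round} carries the forest rounding of Lenstra, Shmoys and Tardos~\cite{LST} over to base polytopes; see~\cite{BLMRS} for a related rounding with polymatroids. Lemma~\ref{lem:tests} uses the shifting technique~\cite{Baker}.

Section~\ref{sec:round} contains the rounding tools and Theorem~\ref{thm:two}. The scheme is presented in Section~\ref{sec:ptas} and the hardness result in Section~\ref{sec:hard}.

\section{Rounding with Cliques}\label{sec:round}

We fill every clique up to $m$ jobs with dummy jobs of size $0$ and put $n=bm$. A schedule then gives machine $i$ exactly one job of clique $k$, whose size we call $p_{k,i}$. Let $\lambda_k(\theta)$ be the number of jobs in clique $k$ that are larger than $\theta$. For a vector $z$ and a set $X$ we write $z(X)=\sum_{i\in X}z_i$, and $z(a,a']$ is the sum over $a<i\le a'$.

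\begin{lemma}[\cite{JLMP}]\label{lem:layers}
Suppose that every clique has exactly $\mu$ jobs and that the jobs are also partitioned into layers of $\mu$ jobs each. In polynomial time we can assign the jobs to $\mu$ machines so that each machine gets one job of every clique and one of every layer.
\end{lemma}

This is K\H{o}nig's edge colouring theorem for the multigraph between cliques and layers. If the layers are consecutive in the order of size, then no load exceeds the average by more than the largest job. We call this \emph{spreading} the jobs.

Given bounds $U_{k,i}\in[0,\infty]$, call a schedule \emph{admissible} if $p_{k,i}\le U_{k,i}$ for all $k$ and $i$. Let $\mathcal P_k$ be the convex hull of the admissible vectors $(p_{k,i})_{i\in M}$. It is a projection of a face of the polytope of doubly stochastic matrices.

\begin{lemma}\label{lem:round}
Let $L\in\mathbb Q^m$.
\begin{enumerate}
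\item[(a)] If for every $X\subseteq M$ some admissible schedule puts total load at most $L(X)$ on $X$, then there are $x_k\in\mathcal P_k$ with $\sum_kx_k\le L$.
\item[(b)] If such $x_k$ exist, we can find in polynomial time an admissible schedule in which machine $i$ has load at most $L_i+\max_kU_{k,i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an order of the machines. The \emph{greedy rule} takes the jobs of a clique from largest to smallest and gives each one the first free machine that admits it. This minimizes $\langle\pi,x\rangle$ over $\mathcal P_k$ for every $\pi$ that is nondecreasing in the order. Indeed, consider the first job on which an optimal assignment deviates. The machine chosen by the rule holds a job that is not larger, and exchanging the two jobs is admissible and costs nothing.

For (a), write a vector $\pi\ge0$ as a nonnegative combination of indicator vectors of nested sets. One greedy schedule is optimal for all these sets, so its cost is at most $\langle\pi,L\rangle$. Hence no hyperplane separates $\sum_k\mathcal P_k$ from $L-\mathbb R^m_{\ge0}$.

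For (b), note that the optimal vertex depends only on the order of the entries of $\pi$. So every edge of $\mathcal P_k$ is parallel to a difference $e_i-e_j$ of unit vectors. Keep $x=\sum_kx_k$ fixed and move $(x_k)_k$ to a vertex of the polytope of all such decompositions of $x$. Let $\mathcal F_k$ be the smallest face of $\mathcal P_k$ containing $x_k$. Join $i$ and $j$ if $\mathcal F_k$ has an edge parallel to $e_i-e_j$, and call the resulting components the \emph{parts} of $k$. The directions of $\mathcal F_k$ are the vectors that sum to zero on every part.

As we are at a vertex, these spaces of directions are linearly independent. Therefore the incidence graph between the machines and the parts of all cliques is a forest. Root each tree at a machine and order the machines by depth. Let $v_k$ be the lexicographically smallest vertex of $\mathcal F_k$ in this order.

If machine $i$ is the parent of a part of $k$, then $v_k$ minimizes coordinate $i$ on $\mathcal F_k$. Otherwise some edge at $v_k$ would decrease coordinate $i$ and increase only a deeper coordinate. Thus $v_{k,i}\le x_{k,i}$ unless the part of $k$ containing $i$ is the parent of $i$. This happens for at most one $k$, and then $v_{k,i}\le U_{k,i}$. All steps amount to linear programming.
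\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For a value $T$ put $L_i=Ts_i$, and put $U_{k,i}=Ts_i$ for $i\in M(k)$ and $U_{k,i}=0$ otherwise. With integral sizes, the optimum is an integer divided by one of the speeds. By binary search we find the least $T$ of this form for which the points $x_k$ exist. It is at most the optimum, and Lemma~\ref{lem:round}(b) gives makespan at most $2T$.
\end{proof}

The next lemma lets us cut small jobs into horizontal slices and place the slices independently.

\begin{lemma}\label{lem:fluid}
Let $0<\eps<1$. Suppose that some jobs are fixed on machines without conflicts, and let $\lambda'_k(\theta)$ count the other jobs of clique $k$ that are larger than $\theta$. Let $y_{k,i}(\theta)\in[0,1]$ be step functions with $\sum_iy_{k,i}(\theta)\ge\lambda'_k(\theta)$ for all $\theta>0$. Assume that $y_{k,i}(\theta)=0$ if $\theta>\eps^2s_i$ or if $i$ holds a fixed job of $k$. Then we can add the other jobs in polynomial time so that machine $i$ receives only jobs of size at most $\eps s_i$, with total size at most
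\[\frac1{1-\eps}\sum_k\int_0^\infty y_{k,i}(\theta)\,d\theta+\eps s_i .\]
\end{lemma}

\begin{proof}
Replace the fixed jobs by dummies. Put $U_{k,i}=0$ if $i$ holds a fixed job of $k$, and $U_{k,i}=\eps s_i$ otherwise. Run the greedy rule for $k$ with the machines of a set $X$ last. The admissible sets of machines are nested. So by Hall's theorem, the number of jobs larger than $\theta$ that get no machine outside $X$ is
\[\max_{\theta'\ge\theta}\ \bigl(\lambda'_k(\theta')-|\{i\notin X:U_{k,i}>\theta'\}|\bigr)^+ .\]
Choose $j\ge0$ with $\theta\eps^{-j}\le\theta'<\theta\eps^{-j-1}$. The values $y_{k,i}(\theta\eps^{-j})$ sum to at least $\lambda'_k(\theta')$ and vanish unless $U_{k,i}>\theta'$. Hence the number above is at most $\sum_{j\ge0}\sum_{i\in X}y_{k,i}(\theta\eps^{-j})$. The case $X=\emptyset$ shows that an admissible schedule exists. Integrating over $\theta$ bounds the load on $X$ by $\sum_j\eps^j\sum_{i\in X}\int y_{k,i}$. Now apply Lemma~\ref{lem:round}.
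\end{proof}

\section{An Approximation Scheme for Uniform Machines}\label{sec:ptas}

Let $\eps$ be smaller than a suitable absolute constant, with $1/\eps$ integral. The notation $O(\cdot)$ hides absolute constants, and $O_\eps(\cdot)$ hides constants that depend only on $\eps$. ``Polynomial'' always refers to fixed $\eps$.

After binary search, scaling and rounding we may assume that all speeds and positive sizes are powers of $1+\eps$, and that some schedule has load at most $s_i$ on every machine $i$. It suffices to find a schedule with loads $(1+O(\eps))s_i$.

\subsection{Stages and Options}

Let $\Gamma\in[\eps^{-8},2\eps^{-8}]$ be a power of $1+\eps$. \emph{Window} $w\in\mathbb Z$ consists of the $m_w$ machines with speed in $(\Gamma^w,\Gamma^{w+1}]$. We call $w$ a \emph{cut} if $m_w\le2m_{w+1}$. In particular, empty windows are cuts.

Let $\theta_0<\dots<\theta_N$ be the values $\Gamma^w$ of consecutive cuts, with $b\theta_0<\eps^3s_m$ and $\theta_N\ge s_1$. We can take $N$ polynomial in the input length. \emph{Stage} $q\in[N]$ is responsible for the part of each job between the heights $\theta_{q-1}$ and $\theta_q$. Its \emph{core} $C_q$ is the set of machines with speed in $(\theta_{q-1}/\eps^3,\theta_q/\eps^3]$. The machines faster than $\theta_q/\eps^3$ form the set $E_q=[n_q]$. Thus $E_0=M$ and $E_N=\emptyset$. We put $C_0=C_{N+1}=\emptyset$.

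\begin{lemma}\label{lem:cut}
There is a schedule $S^*$ with loads at most $(1+\eps)s_i$ and with $p_{k,i}\le s_i$ that has the following property. For every $q$, the set $I_q$ of jobs on $C_q$ that are larger than $\theta_q$ meets only $O_\eps(1)$ cliques.
\end{lemma}

\begin{proof}
Start with loads at most $s_i$ and treat the cuts $\theta_q=\Gamma^w$ one by one. The jobs of $I_q$ lie in window $w$, so there are at most $2m_w/\eps^3\le4m_{w+1}/\eps^3$ of them. Call a clique exceptional if it has more than $m_{w+1}/4$ jobs in $I_q$, or if it has jobs larger than $\theta_q$ on more than half of window $w+1$. At most $16/\eps^3+4\Gamma^2$ cliques are exceptional.

Swap every job of $I_q$ from another clique with a job of its clique in window $w+1$ that has size at most $\theta_q$. At least $m_{w+1}/4$ machines are available each time, and we take the one used least so far. A machine then gains at most $17/\eps^3$ jobs of size at most $\theta_q/\eps^3$. This is at most $\eps\Gamma\theta_q$ in total. The jobs that move up have size at most $\Gamma\theta_q$, so no set $I_{q'}$ gains a job.
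\end{proof}

An \emph{interface} at $q$ is a set of jobs with sizes in $(\theta_q,\theta_q/\eps^3]$ and total size at most $2s(C_q)$ that meets no more cliques than Lemma~\ref{lem:cut} allows. Equal jobs of a clique are interchangeable, so we always use the first ones. Hence there are polynomially many interfaces, and $I_q$ is one of them. The interfaces at $0$ and $N$ are empty.

Fix interfaces $I$ at $q-1$ and $I'$ at $q$. The jobs of stage $q$ are the jobs outside $I$ that are larger than $\theta_{q-1}$. Each clique is filled up to $n_{q-1}$ jobs with dummies. The jobs of $I'$ are \emph{pinned}, and all other jobs larger than $\theta_q$ are \emph{truncated}. The \emph{reduced size} $\hat p$ is $0$ for a dummy, $\theta_q-\theta_{q-1}$ for a truncated job, and $p-\theta_{q-1}$ for any other job of size $p$.

An \emph{option} for stage $q$ consists of the following.
\begin{itemize}
\item Interfaces $I$ and $I'$.
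\item An assignment of one job of every clique to each machine of $C_q$. It uses all pinned jobs and no truncated job, and its total reduced size is at most $3s(C_q)$.
\item Numbers $r_i\in[0,2s_i]$ for $i\in C_q$, the room that machine $i$ offers to the lower stages.
\end{itemize}
The remaining $n_q$ jobs of each clique are \emph{exported}. Let $F_q(a)$ be the total reduced size of the exported jobs other than the $a$ largest ones of each clique. This function is convex and nonincreasing, and it vanishes for $a\ge n_q$. It is the least load that the exported jobs put on a set $X$ if they are placed on $E_q$ and $|E_q\sm X|=a$.

A \emph{selection} contains one option for each stage, with matching interfaces. It is \emph{$c$-balanced} if
\begin{equation}\label{eq:bal}
\sum_qF_q(|E_q\sm X|)\le r(X)+c\,s(X)\qquad\text{for all }X\subseteq M.
\end{equation}

We will allow an option to overload a few machines, provided that it prepares their repair. Write $\theta_{q-1}=\Gamma^\alpha$ and $\theta_q=\Gamma^\beta$. The windows strictly between $\alpha$ and $\beta$ lie in $C_q$ and are not cuts. Hence
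\begin{equation}\label{eq:grow}
m_w>2m_{w+1}\quad\text{and}\quad m_w\ge2^{\beta-w-1}\qquad(\alpha<w<\beta),
\end{equation}
and $\beta-\alpha=O(\log n)$.

Given an integer $h\ge20$, call $w$ \emph{inner} if $\alpha+h\le w\le\beta-h$, and put $\tau_w=\Gamma^{w-3}$. In a schedule, a \emph{$w$-hole} of clique $k$ is a machine faster than $\Gamma^{w+2}$ whose job from $k$ has size at most $\tau_w$. Suppose an option places $\nu$ jobs of $k$ larger than $\tau_w$ on machines of speed at most $\Gamma^{w+2}$. Then every schedule that keeps these jobs in place has at least
\[\mathrm{holes}_k(w)=|\{i:s_i>\Gamma^{w+2}\}|-\lambda_k(\tau_w)+\nu\]
such holes.

A \emph{proper} option, with parameters $\eta$ and $h$, comes with three further pieces of data.
\begin{itemize}
\item For each inner $w$, a set $H_w$ of at most $4\Gamma^6$ \emph{heavy} cliques. A clique in $H_w$ is \emph{special} on the machines of the windows $w-8,\dots,w+8$. So at most $68\Gamma^6\le\eps\Gamma^7$ cliques are special on a machine. The other cliques are \emph{ordinary} on it.
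\item \emph{Reservations} $u_{k,i}$ with $\sum_ku_{k,i}\le(1+2\eps)s_i$. If $k$ is special on $i$, then $u_{k,i}$ is a power of $1+\eps$ in $[s_i/\Gamma^7,s_i]$. Otherwise $u_{k,i}=0$.
\item A set of \emph{bad} machines, all in inner windows.
\end{itemize}
It must satisfy the following conditions.
\begin{enumerate}
\item[(P1)] Each job on $i\in C_q$ has size at most $s_i$. If $i$ is not bad, then $r_i+\sum_k\max(\hat p_{k,i},u_{k,i})\le(1+O(\eps))s_i$.
\item[(P2)] An inner window $w$ has at most $\eta m_{w+2}$ bad machines. Their total reduced load is at most $\eta m_{w+2}\Gamma^{w+1}$.
\item[(P3)] If $w$ is inner and $k\notin H_w$, then $\mathrm{holes}_k(w)\ge m_{w+2}/4$.
\item[(P4)] If $k\in H_w$ and $\Gamma^{w-7}\le\theta<\Gamma^{w+1}$, then
\[\lambda_k(\theta)\le|\{i\text{ in the windows }w-8,\dots,w+8:u_{k,i}>\theta\}|+|\{i:s_i>\Gamma^{w+9}\}|.\]
\end{enumerate}

\begin{proposition}\label{prop:opt}
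For every fixed $\eta\in(0,1/\Gamma]$ there is an $h\ge20$ for which we can compute in polynomial time a list of proper options for each stage, such that the lists contain an $O(\eps)$-balanced selection.
\end{proposition}

\begin{proposition}\label{prop:sel}
Given $c=O(\eps)$ and lists of options that contain a $c$-balanced selection, we can find a $(c+O(\eps))$-balanced selection from the lists in polynomial time.
\end{proposition}

\begin{proposition}\label{prop:build}
There is an $\eta\in(0,1/\Gamma]$, depending only on $\eps$, such that for all $h\ge20$ every $O(\eps)$-balanced selection of proper options can be turned into a schedule with loads $(1+O(\eps))s_i$ in polynomial time.
\end{proposition}

Together, the three propositions prove Theorem~\ref{thm:main}.

\subsection{Simplifying the Inequalities}

Put $K=1/\eps+1$ and $F_0=0$. A \emph{test} consists of stages $0\le q_1<q_2\le N$ and a set $X\subseteq C_{q_1+1}\cup\dots\cup C_{q_2}$ that contains all but at most $K$ of these cores entirely. It is \emph{passed with slack $c$} if
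\[\sum_{q=q_1}^{q_2}F_q(|E_q\sm X|)\le r(X)+c\,s(X).\]
In a test, the set $E_q\sm X$ takes at most $K+1$ values for $q_1\le q\le q_2$.

\begin{lemma}\label{lem:tests}
Let each $F_q$ be convex, nonincreasing and zero from $n_q$ on. Let $0\le r\le2s$ and $0\le c\le1/2$. If all tests are passed with slack $c$, then \eqref{eq:bal} holds with $c+5\eps$.
\end{lemma}

\begin{proof}
Let $X$ maximize the violation of \eqref{eq:bal} with $c+5\eps$, and put $a_q=|E_q\sm X|$. Among the stages $t$ with $C_t\not\subseteq X$ choose every $(1/\eps)$-th one. Pick the offset so that the chosen stages $t_1<\dots<t_\ell$ satisfy $\sum_js(X\cap C_{t_j+1})\le\eps s(X)$. Put $t_0=0$ and
\[X_j=X\cap(C_{t_j+1}\cup\dots\cup C_{t_{j+1}+1})\quad(0\le j<\ell),\qquad X_\ell=X\cap E_{t_\ell}.\]
Each nonempty $X_j$ forms a test with $q_1=t_j$.

For $t_j\le q<t_{j+1}$ we have $|E_q\sm X_j|=a_q+d_j$, where $d_j=|X\cap E_{t_{j+1}+1}|$. Take $i\in C_{t_{j+1}}\sm X$. Adding $i$ to $X$ does not increase the violation, so
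\[\sum_{q<t_{j+1}}\bigl(F_q(a_q-1)-F_q(a_q)\bigr)\le3s_i .\]
By convexity, replacing $a_q$ by $a_q+d_j$ for $t_j\le q<t_{j+1}$ therefore loses at most $3d_js_i$. Charge $3s_i$ to each of the $d_j$ machines. A machine in $C_{q'}$ is charged only by stages $t\le q'-2$, and it is faster than the machines of $C_t$ by a factor of at least $\Gamma^{q'-1-t}$. So the losses sum to at most $\eps s(X)$.

Now add up the tests. The overlaps of the sets $X_j$ cost at most $3\eps s(X)$. Hence $X$ is not violated.
\end{proof}

We will also use a simple observation. The $j$-th fastest machine of any set has speed at most $s_j$. Consequently,
\begin{equation}\label{eq:slow}
\text{the $a-a'$ slowest machines in a set of $a$ machines have total speed at most $s(a',a]$.}
\end{equation}
Moreover, $s(a,n_q]\le s(X)$ whenever $|E_q\sm X|=a$.

\subsection{Computing the Options}

We prove Proposition~\ref{prop:opt}. For each stage we make a guess out of polynomially many and turn it into an option. Outcomes that are not proper options are discarded, so only the correct guess needs to be analysed. We use constants $\gamma$ (small), $h$ (large) and $\kappa$ (large), chosen in this order.

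The schedule $S^*$ induces an assignment for every stage, with interfaces $I_{q-1}$ and $I_q$. We guess these interfaces. Let $F^*_q$ be the corresponding function. For $i\in C_q$ let $r^*_i$ be $\sum_k\min(p_{k,i},\theta_{q-1})$, rounded up to a multiple of $\eps s_i$. The reduced sizes that a job on $i$ has in the stages below $q$ sum to at most $\min(p_{k,i},\theta_{q-1})$. Hence $F^*$ and $r^*$ satisfy \eqref{eq:bal} with $c=0$.

\subparagraph*{Virtual machines.}
For $a\in[n_q]$ let $z_a$ be the sum, over all cliques, of the reduced size of the $a$-th largest exported job in $S^*$. Then $z_a\le b\theta_q$ and $F_q^*(a)=z(a,n_q]$.

Let $a_0$ be the number of machines in $E_q$ with speed at least $b\theta_q/\eps$. We split $(0,n_q]$ into \emph{cells}. The splitting points are $a_0$ and, for each integer $j$, the least $a\ge a_0$ with $s(a,n_q]\le(1+\eps^2)^j$. This gives $O_\eps(\log n)$ cells. For $a\ge a_0$, the last splitting point $a'\le a$ satisfies $s(a',a]\le\eps^2s(a,n_q]$.

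Let $\bar z$ arise from $z$ by averaging over each cell. Let $\sigma_a$ be $\bar z_a+\theta_q$, rounded up to a power of $1+\eps$. We introduce $n_q$ \emph{virtual machines} with speeds $\sigma_a$. Spreading within each cell puts the exported jobs on them with reduced loads at most $\sigma_a$. Together with the assignment of $S^*$ on the core, this is our \emph{reference assignment}.

The sequence $\sigma$ is monotone and constant on cells, and its entries come from $O_\eps(\log n)$ possible values. So there are $2^{O_\eps(\log n)}$ such sequences, and we guess $\sigma$.

We claim that
\begin{equation}\label{eq:virt}
\text{the functions $a\mapsto\sigma(a,n_q]$ and the vector $r^*$ satisfy \eqref{eq:bal} with $c=O(\eps)$.}
\end{equation}
The additive terms $\theta_q$ cost a machine $i$ at most $\sum_{q:\,i\in E_q}\theta_q\le\eps s_i$. Rounding up costs a factor $1+\eps$. So it is enough to check the tests for the functions $\bar z(a,n_q]$ and apply Lemma~\ref{lem:tests}.

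Take a test $X$ and put $a=|E_q\sm X|$. If $a<a_0$, then $\bar z(a,n_q]\le F^*_q(a)+(a_0-a)b\theta_q$, and $X$ contains at least $a_0-a$ machines of speed at least $b\theta_q/\eps$. Over all stages, these extra terms sum to at most $2\eps s(X)$. If $a\ge a_0$, then $\bar z(a,n_q]\le F_q^*(a')$ with $a'$ as above.

For each of the at most $K+1$ sets $E_q\sm X$, add to $X$ as many of its slowest machines as a total speed of $\eps^2s(X)$ allows. By \eqref{eq:slow}, the resulting set $X'$ has $|E_q\sm X'|\le a'$ in the second case. Also $s(X'\sm X)=O(\eps)s(X)$. Inequality \eqref{eq:bal} for $F^*$ and $X'$ now proves \eqref{eq:virt}.

\subparagraph*{Heavy cliques.}
Let $H_w$ consist of the cliques with fewer than $m_{w+2}/2$ $w$-holes in $S^*$. A machine of speed at most $\Gamma^{w+3}$ holds at most $2\Gamma^6$ jobs larger than $\tau_w$. Counting in window $w+2$ gives $|H_w|\le4\Gamma^6$.

Every heavy clique is a \emph{candidate}, by which we mean that
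\[\lambda_k(\tau_w)>|\{i:s_i>\Gamma^{w+2}\}|-m_{w+2}/2 .\]
In $S^*$, a candidate has more than $m_{w+2}/2$ jobs larger than $\tau_w$ in the windows $w-3,\dots,w+2$. These windows contain at most $2m_{w-3}$ machines. So there are at most $8\Gamma^6m_{w-3}/m_{w+2}$ candidates. The product of the ratios $m_{w-3}/m_{w+2}$ over all inner $w$ is at most $m^5$, and there are $O(\log n)$ inner windows. Hence we can guess all the sets $H_w$.

For $k$ special on $i$, the reference reservation is $\max(p_{k,i},s_i/\Gamma^7)$. These reservations satisfy (P4), because $S^*$ places the jobs in question on the machines counted there.

\subparagraph*{Groups.}
The \emph{kind} of a job is its reduced size together with the information whether it is pinned or truncated. We write $t$ both for a kind and for its reduced size. The kinds of unpinned jobs are ordered by size, with the truncated kind last. Distinct positive reduced sizes differ by a factor of at least $1+\eps$. A job is \emph{large} on a machine of speed $s$ if $t>\eps s$, and \emph{small} otherwise.

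The \emph{profile} of a core or virtual machine in the reference assignment lists the following:
\begin{itemize}
\item its speed $s$, and whether it is virtual;
\item its value $r^*_i$ and its reservations (none for virtual machines);
\item the multiset of kinds of its large ordinary jobs;
\item a budget $v$, which is the total reduced size of its small ordinary jobs rounded up to a multiple of $\eps s$.
\end{itemize}
The quantities in the last three items sum to at most $(1+5\eps)s$. Given the sets $H_w$, there are $O_\eps(1)$ possible profiles for each speed.

A machine is \emph{inner} if it lies in an inner window, \emph{remote} if it is virtual and faster than $\Gamma^h\theta_q$, and \emph{outer} otherwise. We form \emph{groups} $g$ of $|g|$ machines with a common speed $s_g$.
\begin{itemize}
\item Remote machines are grouped by speed.
\item Outer machines are grouped by profile. There are $O_\eps(h)$ outer profiles, and we guess the size of each group.
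\item In an inner window put $e_w=\lceil\gamma m_{w+2}\rceil$. For each profile we guess the number of its machines, rounded down to a multiple of $e_w$. That many machines form a group. The remaining $O_\eps(e_w)$ machines of the window are \emph{spare} and are grouped by speed.
\end{itemize}
The number of guesses for the inner windows is $\prod_w(1+m_w/(\gamma m_{w+2}))^{O_\eps(1)}$. This telescopes as before and is polynomial. Nonempty groups that are neither remote nor spare are \emph{regular}. For small $\gamma$ and large $h$, every window strictly between $\alpha$ and $\beta$ contains a regular group.

Put $\Lambda=\Gamma^{h-10}$. A \emph{visible pair} $(g,t)$ consists of an outer group $g$ and a kind $t$ with $s_g/\Lambda<t\le s_g$. There are $O_\eps(h^2)$ visible pairs. For each of them we guess the number $N_{g,t}$ of ordinary jobs of kind $t$ in $g$. If these jobs come from at least $\kappa$ cliques, we guess $\kappa$ of the cliques and call them \emph{witnesses}. Otherwise we guess the exact contribution of every clique. For large $\kappa$ the second case applies to all pinned kinds, so the groups of the pinned jobs are known.

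\subparagraph*{A linear program.}
The variable $x_{k,t,g}\ge0$ is the number of jobs of clique $k$ and kind $t$ in group $g$. For each clique we have the transportation constraints that all its jobs are placed and that $g$ receives $|g|$ of them.

We forbid truncated jobs on the core, jobs on the core whose size exceeds the speed, and special jobs in regular groups whose size exceeds the reservation. Guessed contributions are fixed, and a witness contributes at least $1$. We also require $\mathrm{holes}_k(w)\ge m_{w+2}/2$ for inner $w$ and $k\notin H_w$.

Finally, the following \emph{coupling constraints} link different cliques.
\begin{itemize}
\item In an outer group, a visible pair has $N_{g,t}$ ordinary jobs. The ordinary jobs of the other kinds have total reduced size at most $|g|v-\sum_t tN_{g,t}$, where the sum is over the small visible kinds.
\item In a regular inner group, each large kind has as many ordinary jobs as the profile prescribes. The small ordinary jobs have total reduced size at most $|g|v$.
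\item The total reduced size is at most $2|g|s_g$ in a spare group and at most $|g|s_g$ in a remote group.
\end{itemize}
The reference assignment is feasible, so we can compute a fractional solution.

\subparagraph*{Rounding the program.}
Number the coupling constraints. The first $D=O_\eps(h^2)$ are those of the outer groups. Then we alternate between those of the inner groups, by decreasing speed, and those of the remote groups, by increasing speed. The constraints of an inner window $w$ get numbers at most $J_w=D+O_\eps(\beta-w)$. The constraint of the $j$-th remote group gets a number at most $D+2j$.

Drop the constraints on holes, and confine each variable to the interval between the floor and the ceiling of its value. Each clique now has an integral polytope. For $j$ from the last number down to $D$, move to a vertex subject to two conditions: the left sides of the first $j$ coupling constraints keep their values, and cliques that are already integral stay unchanged. Such a vertex lies in a face of dimension at most $j$ of the product of the polytopes. So at most $j$ cliques are fractional after step $j$.

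At most $D$ cliques remain. For each of them, drop the interval bounds on the remote variables. Consider the vector that lists for each kind the number of the clique's jobs in non-remote groups. The feasible vectors are the supply vectors of a flow problem with integral bounds, so they form an integral base polytope~\cite{Fuj}. By the greedy algorithm, some integral solution minimizes the number of unpinned jobs of kind at least $t$ in non-remote groups for all $t$ simultaneously. We take this solution.

The left side of constraint $j$ has now been changed by at most $\max(j,D)$ cliques. A clique changes each non-remote variable by at most $1$, and the reduced size in a remote group by at most $|g|\theta_q$. Each value $\mathrm{holes}_k(w)$ involves $O_\eps(1)$ variables, so it has changed by $O_\eps(1)$.

\subparagraph*{Correcting the outer groups.}
A visible pair may have up to $D$ jobs more or fewer than $N_{g,t}$, and only pairs with witnesses are affected. So there are at most $D^2$ units of surplus. We assign to each unit, say in $(g,t)$, a regular target group $g'$.

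Call an unpinned kind $t$ \emph{hard} if all regular groups have speed below $\Lambda t$. If there are inner windows, then window $\beta-1$ is nonempty and a hard kind has $t>\Gamma^{\beta-h+9}$. It then fits neither on an inner machine nor on a machine with reservations. So in any case, all hard jobs in non-remote groups are counted in visible pairs.

The counts of these pairs were exact before the last rounding step. For each hard $t$, that step did not increase the number of jobs of kind at least $t$ in them. Hence we can match each unit of surplus of a hard kind $t$ to its own unit of deficit in a pair $(g',t')$ with $t'\ge t$. This defines the target, and there the job will count as one of kind $t'$. If $g'=g$, nothing has to move.

If $t$ is not hard, let $g'$ be a slowest regular group with $s_{g'}\ge\Lambda t$. Regular speeds lie in $(\Gamma^\alpha,\Gamma^{\beta+h}]$, and all windows strictly between $\alpha$ and $\beta$ contain regular groups. So in both cases $s_{g'}\le\Gamma^{h+1}\Lambda s_g$. In both cases a job of kind $t$ is also permitted in $g'$.

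The average reduced load in $g'$ is at most $s_{g'}$ times a constant depending on $\eps$ and $h$. For inner groups this uses $|g'|\ge e_w\ge J_w$, which holds for large $h$ by \eqref{eq:grow}. Therefore the number of cliques whose $|g'|$ jobs in $g'$ all have reduced size above $s_g/\Lambda$ is bounded in terms of $\eps$ and $h$. For large $\kappa$ we can thus pick a witness of $(g,t)$ that has not been used before, is ordinary on $g'$, and has a job of reduced size at most $s_g/\Lambda$ in $g'$. We swap that job with one of the witness's jobs of kind $t$ in $g$.

Afterwards no visible pair has a surplus. A regular group has gained at most $D^2s_g/\Lambda$ in reduced size that is not counted in visible pairs. Every clique took part in at most one swap.

\subparagraph*{From groups to machines.}
We have $D^2/\Lambda\to0$ as $h\to\infty$. By \eqref{eq:grow}, also $J_w/e_w\to0$ uniformly in $w$. Reduced sizes form geometric sums, so the following statements hold for large $h$.
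\begin{itemize}
\item In an outer group, the jobs outside visible pairs exceed their bound by at most $(O(D/\eps)+D^2)s_g/\Lambda\le\eps s_g$.
\item In a regular inner group, the small jobs exceed their bound by at most $O(J_w)s_g+D^2s_g/\Lambda\le\eps|g|s_g$. A whole inner window has at most $e_w$ surplus large jobs.
\item The spare groups of window $w$ have total reduced size $O_\eps(e_w)\Gamma^{w+1}$.
\item In the $j$-th remote group we have $s_g\ge\Gamma^h(1+\eps)^{j-1}\theta_q$. Spreading gives reduced loads at most $s_g+(D+2j+1)\theta_q\le(1+\eps)s_g$.
\end{itemize}

In a regular group, distribute the special cliques arbitrarily and treat the surplus large jobs as dummies. Form one layer for each large job of the profile from the jobs that count as its kind, and fill up with small jobs if necessary. Cut the other ordinary jobs into layers in order of size, and apply Lemma~\ref{lem:layers}. A machine that gets no surplus large job exceeds its profile by $O(\eps)s_g$. The jobs of a spare group are distributed arbitrarily.

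We declare bad all spare machines and all machines with a surplus large job. Machines in regular groups take $r_i$ and their reservations from the profile. Spare machines get $r_i=2s_i$, and their reservations are chosen to satisfy (P4). This can be done by a dynamic program over the windows. Its state lists, for $17$ consecutive windows, how many spare machines have each speed and each vector of reservations. The reference reservations show that a solution exists.

Now (P1) and (P4) hold. For large $h$ we have $e_w\le2\gamma m_{w+2}$, so (P2) holds if $\gamma$ is small enough. Condition (P3) holds because $m_{w+2}/2-O_\eps(1)\ge m_{w+2}/4$ for large $h$. The bound $3s(C_q)$ follows from (P1), (P2) and $\eta\le1/\Gamma$.

After permuting machines of equal speed in $S^*$, we have $r\ge r^*$. Every virtual machine has reduced load at most $(1+O(\eps))\sigma_a$, so $F_q(a)\le(1+O(\eps))\sigma(a,n_q]$. By \eqref{eq:virt}, the options for the correct guesses form an $O(\eps)$-balanced selection. \qed

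\subsection{Selecting the Options}

We prove Proposition~\ref{prop:sel}. Put $\rho=r+cs\le3s$ and $\delta=\eps^2$. For a fixed selection let $Z^*_0=0$ and
\begin{equation}\label{eq:rec}
Z^*_q(a)=F_q(a)+\max_{Y\subseteq C_q}\bigl(Z^*_{q-1}(a+|C_q\sm Y|)-\rho(Y)\bigr)\qquad(0\le a\le n_q).
\end{equation}
The maximum is easy to compute by sorting $\rho$. The function $Z_q^*$ is nonnegative and nonincreasing. If the selection is $c$-balanced, then unfolding the recursion and applying \eqref{eq:bal} gives
\begin{equation}\label{eq:rej}
Z^*_q(a)\le\rho(a,n_q]\le3s(a,n_q].
\end{equation}
Our dynamic program stores lower estimates for a few values of $Z_q^*$.

\subparagraph*{The stored values.}
Put $W_q=s(C_q)$ and $V_q=6(W_{q-1}+W_q)$. For an option of stage $q$ let $f_q(a)=F_q(a)-\rho(C_q)$. Any two options of the stage have values $f_q(a)$ that differ by at most $V_q$.

To see this, compare $F_q(a)$ with the value it would have if all jobs larger than $\theta_{q-1}$ were exported, and truncated when larger than $\theta_q$. The missing jobs lie on the core or in the lower interface. Their reduced size is at most $3W_q+2W_{q-1}$ in total. Moreover, $0\le\rho(C_q)\le3W_q$.

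Let $\phi_q(a)$ be the sum, over all $q'\le q$, of the least value of $f_{q'}(a)$ in the list of stage $q'$. This number does not depend on the selection.

A \emph{level} $\omega$ is an integer power of two. Let $x_q=W_1+\dots+W_q$. A \emph{block} of level $\omega$ is a maximal run of stages with equal $\lfloor x_q/\omega\rfloor$. Its \emph{unit} is the largest power of two $\Delta\le\delta\omega$ with
\begin{equation}\label{eq:unit}
\sum_{q\text{ in the block}}\min(\Delta,V_q)\le\delta\omega .
\end{equation}
For $0\le a\le m$ let $a^\omega$ be the least $a'$ with $\lfloor s(a',m]/(\delta\omega)\rfloor=\lfloor s(a,m]/(\delta\omega)\rfloor$. This map is monotone, and $s(a^\omega,a]<\delta\omega$. A pair $(\omega,a)$ is \emph{tracked} after stage $q$ if
\[a=a^\omega,\qquad a<n_q,\qquad s(a,n_q]\le2\omega,\qquad\omega<n\theta_q/\delta .\]
This forces $\omega>\theta_q/2$. So $O_\eps(\log n)$ levels are tracked, each with $O(1/\delta)$ values of $a$.

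A state consists of an interface at $q$ and a number $Z_q(\omega,a)$ for each tracked pair. To extend a state by an option of stage $q$ with matching interface, we evaluate the right side of \eqref{eq:rec}. In it we replace $Z^*_{q-1}(x)$ by the maximum of $0$ and all stored values $Z_{q-1}(\omega,a')$ with $a'\ge x$. We do this for all pairs tracked after stage $q$, and also for $a=n_q$ at all levels tracked after stage $q-1$.

If some result exceeds $3s(a,n_q]$, the extension is rejected. Otherwise we round the result for each tracked pair down to $\phi_q(a)+\Delta\mathbb Z$ and store it, where $\Delta$ is the unit of the block of $q$. By induction, all results are at most $Z_q^*(a)$. So by \eqref{eq:rej} a $c$-balanced selection is never rejected.

\subparagraph*{Every accepted selection is nearly balanced.}
Consider a test with $X\neq\emptyset$. We may assume that $X$ meets $C_{q_2}$. Choose the level with $\omega/2<s(X)\le\omega$, and put $a_q=|E_q\sm X|$.

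Since $F_q\le n\theta_q$, the stages with $\omega\ge n\theta_q/\delta$ contribute at most $2\delta\omega$ to the test. Let $q_0\ge\max(q_1,1)$ be the first other stage. We may assume $q_0<q_2$. The pairs $(\omega,a_q^\omega)$ are tracked for $q_0\le q<q_2$, and the pair for $q_2$ is evaluated as well. We follow these pairs. The result at $q_0$ is at least $F_{q_0}(a_{q_0})$.

For $q>q_0$ with $C_q\subseteq X$ we have $a_q=a_{q-1}$, and we take $Y=C_q$ in \eqref{eq:rec}. For the at most $K$ other stages we start with $Y=X\cap C_q$. We add the slowest machines of $C_q\sm X$ until $a_q^\omega+|C_q\sm Y|\le a_{q-1}^\omega$. This is possible by monotonicity and takes at most $a_{q-1}-a_{q-1}^\omega$ machines. They are the slowest machines of $E_{q-1}\sm X$, so by \eqref{eq:slow} they cost at most $3\delta\omega$.

Each rounding loses at most $\Delta\le\delta\omega$. If $C_q\subseteq X$ and $q-1$ lies in the same block as $q$, it also loses at most $V_q$ against the choice $Y=C_q$. The reason is that the previous value plus the least possible $f_q(a_q^\omega)$ already lies in $\phi_q(a_q^\omega)+\Delta\mathbb Z$.

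The stages whose core is not contained in $X$ split the range into at most $K+1$ runs. Within a run $x_q$ varies by at most $\omega$, so the run meets at most two blocks. By \eqref{eq:unit}, the roundings in one run lose at most $4\delta\omega$.

Finally, the result at $q_2$ is at most $3s(n_{q_2}^\omega,n_{q_2}]<3\delta\omega$, because it was not rejected. Altogether
\[\sum_{q=q_1}^{q_2}F_q(a_q)\le\rho(X)+O(K\delta\omega)=\rho(X)+O(\eps)s(X).\]
Lemma~\ref{lem:tests} shows that the selection is $(c+O(\eps))$-balanced.

\subparagraph*{The number of states.}
A stored value lies in $(-\Delta,6\omega]$, so it has $O(\omega/\Delta)$ possibilities. We must therefore show, for fixed $q$, that $\sum_\omega\log(\omega/\Delta)=O_\eps(\log n)$, where the sum is over the tracked levels.

The stages $q'$ with $\theta_{q'}\le\delta\eps^3\theta_q/(200m)$ have $\sum V_{q'}\le\delta\omega/4$. A stage $q'$ with $\theta_{q'-2}>n\theta_q/\delta$ has $V_{q'}=0$ or $x_{q'}-x_q>\omega$, so it does not contribute to \eqref{eq:unit} for the block of $q$. The other stages form a set $R$ of size $O_\eps(\log n)$ that does not depend on $\omega$.

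The stages with $|x_{q'}-x_q|\le\delta\omega/100$ are consecutive. Apart from the first two, they have $\sum V_{q'}\le\delta\omega/4$. Let $d(\omega)$ be the number of stages in $R$ with $\delta\omega/100<|x_{q'}-x_q|\le\omega$. Then every power of two up to $\delta\omega/(2d(\omega)+4)$ satisfies \eqref{eq:unit}. Hence $\log(\omega/\Delta)\le O_\eps(1)+d(\omega)$.

A stage of $R$ is counted in $d(\omega)$ for only $O_\eps(1)$ levels, so $\sum_\omega d(\omega)=O_\eps(\log n)$. Thus the number of states is polynomial, and we find an accepted selection by a search through them. \qed

\subsection{Building the Schedule}

We prove Proposition~\ref{prop:build}. First we join the stages to one schedule, and then we repair the bad machines.

\subparagraph*{Joining the stages.}
Regard the jobs of clique $k$ that are exported in stage $q$ as a separate clique, with their reduced sizes, allowed only on $E_q$. By \eqref{eq:bal} and Lemma~\ref{lem:round}(a), these cliques have random assignments that put expected reduced load at most $r_i+O(\eps)s_i$ on each machine $i$.

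No job is put on a core by two stages. Indeed, a job on the core of stage $q$ has size at most $\theta_q$ or is pinned, so it does not occur in later stages. We \emph{fix} the jobs on $C_q$ that are larger than $\theta_{q-1}/\eps$, which include the pinned ones. For the other jobs we use Lemma~\ref{lem:fluid}.

For $\theta<\theta_0$ put $y_{k,i}(\theta)=1$. For $\theta_{q-1}\le\theta<\theta_q$ define $y_{k,i}(\theta)$ as follows.
\begin{itemize}
\item For $i\in C_q$ it is $1$ if the option puts on $i$ an unfixed job of $k$ that is larger than $\theta$.
\item For $i\in E_q$ it is the probability that $i$ receives an exported job of $k$ from stage $q$ that is larger than $\theta$.
\end{itemize}
All other values are $0$. Finally, reset $y_{k,i}$ to $0$ wherever $i$ holds a fixed job of $k$.

Every job fixed on $E_q$ is truncated and exported in stage $q$, and so it contributed $1$ to $\sum_iy_{k,i}(\theta)$. The reset removes at most $1$ for each such job. Hence $\sum_iy_{k,i}(\theta)\ge\lambda'_k(\theta)$. By the definition of the cores, $y_{k,i}(\theta)$ vanishes for $\theta>\eps^2s_i$. A fixed job has $p\le\hat p/(1-\eps)$. So we obtain a schedule in which machine $i$ has load at most
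\[\frac1{1-\eps}\Bigl(r_i+\sum_k\hat p_{k,i}\Bigr)+O(\eps)s_i ,\]
where $\hat p_{k,i}$ refers to the option.

From now on $p_{k,i}$ refers to the current schedule. Call $\sum_k\max(p_{k,i},u_{k,i})$ the \emph{charge} of $i$. On a machine with reservations, the unfixed jobs of the option have size at most $s_i/\Gamma^7$, and at most $\eps\Gamma^7$ cliques are special. So by (P1), every machine that is not bad has charge at most $(1+O(\eps))s_i$.

By (P2), the bad machines of window $w$ have total load $O(\eta m_{w+2}\Gamma^{w+1})$. None of their jobs exceeds their speed. By (P3), every clique $k\notin H_w$ has at least $m_{w+2}/4$ $w$-holes, because the jobs counted there are fixed.

\subparagraph*{Repairing the bad machines.}
Go through all inner windows from fast to slow. For each bad machine $i$ of window $w$ perform three steps. Every swap exchanges two jobs of the same clique.

\begin{enumerate}
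\item Suppose that $p=p_{k,i}>u_{k,i}$ for some $k\in H_w$. Apply (P4) with $\theta$ just below $p$. The machines counted there are at least as many as the jobs of $k$ with size at least $p$. One of those jobs is on $i$, which is not counted. So some counted machine holds a smaller job of $k$, and we swap. After $O_\eps(1)$ swaps, all heavy cliques respect their reservations on $i$.

\item Swap each job on $i$ that is larger than $\tau_w$ and belongs to a clique $k\notin H_w$ with the job on a $w$-hole of $k$. No machine serves as a hole twice during window $w$.

\item Now all jobs on $i$ from cliques outside $H_w$, including dummies, have size at most $\tau_w$. Split them into $B$ bundles of total size at most $2\tau_w$ each, where $B$ is at most $1$ plus the load of $i$ divided by $\tau_w$. Take $B$ machines of window $w-2$ that are not bad and have not yet been used in this step. For a cyclic shift $j_0$, swap the jobs of bundle $j$ with the jobs of the same cliques on the machine with number $j+j_0$ modulo $B$. Averaged over $j_0$, machine $i$ gets back at most the average load of the $B$ machines. This is at most $2\Gamma^{w-1}\le\eps s_i$. We use the best shift.
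\end{enumerate}
Afterwards $i$ has charge at most $\sum_ku_{k,i}+\eps s_i\le(1+3\eps)s_i$.

We check that the steps can be carried out. Before its turn, a bad machine is affected only by Step~1 of other machines, and only within its reservations. So its load grows by at most $2s_i$, and its jobs stay at most $s_i$. Hence there is a constant $A\ge1$, depending only on $\eps$, with two properties. During window $w$, each clique takes part in at most $A\eta m_{w+2}$ swaps. Moreover, Steps~2 and~3 use at most $A\eta m_{w+2}$ machines. Choose $\eta=\min(1/\Gamma,1/(16A))$.

Swaps for faster stages involve only machines faster than $\Gamma^{w+2}$, so they do not change the number of $w$-holes. By \eqref{eq:grow}, swaps for the windows $w'\ge w$ of the same stage destroy at most $2A\eta m_{w+2}\le m_{w+2}/8$ holes of a clique. Thus Step~2 always finds an unused hole. Window $w-2$ has at least $m_{w-2}-\eta m_w\ge m_{w+2}$ machines that are not bad, which is enough for Step~3.

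It remains to bound the growth of the charge of a machine of speed $s$ that is not bad or is already repaired.
\begin{itemize}
\item Step~1 stays within the reservations unless $s>\Gamma^{w+9}$. In that case it adds at most $4\Gamma^6\cdot\Gamma^{w+1}$ for window $w$.
\item Step~2 adds at most $\Gamma^{w+1}$ for each $w$ with $s>\Gamma^{w+2}$.
\item Step~3 adds at most $2\tau_w\le2s/\Gamma$, and only once.
\end{itemize}
These geometric sums total $O(s/\Gamma)$. This justifies the load bound used in Step~3. In the end all charges, and hence all loads, are at most $(1+O(\eps))s_i$. This proves Proposition~\ref{prop:build} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Hardness Results}\label{sec:hard}

Without cliques, the total weighted completion time on identical machines has a PTAS~\cite{SW}. With cliques and unit weights it is solvable in polynomial time~\cite{JLMP}. The combination is harder, because weights let many scales share the same two machines.

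\begin{proof}[Proof of Theorem~\ref{thm:apx}]
We give an L-reduction from \textsc{Max Cut} on cubic graphs, which is APX-hard~\cite{AK}. Let the vertices be $1,\dots,\nu$ and put $B=100\nu$.

Vertex $v$ gets a \emph{main job} of size $3B^v$ and weight $3B^{-v}$. For each of its three edges it also gets a job of size $B^v$ and weight $B^{-v}$. The two jobs of an edge form a clique, and each main job is a clique on its own.

By Smith's rule~\cite{Smith}, we may assume that both machines process their jobs in increasing order of $v$. Suppose that $j_v$ edge jobs of $v$ share the machine of its main job. The terms of the objective that involve only jobs of $v$ sum to
\[\tfrac12\bigl((3+j_v)^2+(3-j_v)^2+12\bigr)=15+j_v^2 .\]
All terms that involve two different vertices sum to at most $36\sum_{u<v}B^{u-v}<1/2$.

The machines of the main jobs define a cut. For an uncut edge, one of its two jobs shares the machine of its own main job. So a schedule whose cut leaves $U$ edges uncut costs at least $15\nu+U$.

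Conversely, in a maximum cut the $U^*$ uncut edges form a matching. Place the jobs of cut edges opposite to their main jobs, and split the jobs of uncut edges arbitrarily. This costs less than $15\nu+U^*+1/2$.

The maximum cut has at least $\nu$ edges, and the optimal cost is at most $16\nu$. Since $U-U^*$ is an integer, it is at most twice the additive error of the schedule. These are the two conditions of an L-reduction.
\end{proof}

\section{Open Problems}

Our scheme is of theoretical interest only, as the degree of its polynomial grows very quickly with $1/\eps$. We have not tried to optimize it. It would be interesting to know whether the division into stages also gives schemes for maximizing the smallest completion time of a machine, or for other norms of the machine completion times.

With clique restrictions, the best possible ratio for the makespan lies between $3/2$ and $2$ unless $\mathsf{P}=\mathsf{NP}$. The lower bound is inherited from restricted assignment~\cite{LST}. Finally, Theorem~\ref{thm:apx} uses exponentially large numbers. We do not know whether $P|\cl|\sum w_jC_j$ has a PTAS when the weights are polynomially bounded integers.

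\begin{thebibliography}{99}
\bibitem{AK} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theor. Comput. Sci.} 237, 2000.
\bibitem{Baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 1994.
\bibitem{BLMRS} \'E. Bamas, A. Lindermayr, N. Megow, L. Rohwedder and J. Schl\"oter. Santa Claus meets makespan and matroids: algorithms and reductions. arXiv:2307.08453.
\bibitem{BJW} H. L. Bodlaender, K. Jansen and G. J. Woeginger. Scheduling with incompatible jobs. \emph{Discrete Appl. Math.} 55, 1994.
\bibitem{DW} S. Das and A. Wiese. On minimizing the makespan when some jobs cannot be assigned on the same machine. In \emph{ESA}, 2017.
\bibitem{Fuj} S. Fujishige. \emph{Submodular Functions and Optimization}. Second edition, Elsevier, 2005.
\bibitem{FPST} H. Furma\'nczyk, T. Pikies, I. Soko\l{}owska and K. Turowski. Approximation algorithms for job scheduling with block-type conflict graphs. arXiv:2207.05868.
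\bibitem{GJK} K. Grage, K. Jansen and K.-M. Klein. An EPTAS for machine scheduling with bag-constraints. In \emph{SPAA}, 2019. arXiv:1810.07510.
\bibitem{HS} D. S. Hochbaum and D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. \emph{SIAM J. Comput.} 17, 1988.
\bibitem{JLMP} K. Jansen, A. Lassota, M. Maack and T. Pikies. Total completion time minimization for scheduling with incompatibility cliques. In \emph{ICAPS}, 2021. arXiv:2011.06150.
\bibitem{LST} J. K. Lenstra, D. B. Shmoys and \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46, 1990.
\bibitem{PS} D. R. Page and R. Solis-Oba. Makespan minimization on unrelated parallel machines with a few bags. \emph{Theor. Comput. Sci.} 821, 2020.
\bibitem{SW} M. Skutella and G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. \emph{Math. Oper. Res.} 25, 2000.
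\bibitem{Smith} W. E. Smith. Various optimizers for single-stage production. \emph{Naval Res. Logist. Quart.} 3, 1956.
\end{thebibliography}

\end{document}
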